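# Optimality of cubic regularization on nonconvex problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower complexity bounds for unconstrained nonconvex minimization in every fixed dimension $n\ge 11$. They apply to all methods, including randomized ones with access to derivatives of all orders. On gradient dominated functions of degree one or two with Lipschitz continuous Hessian, cubic regularization of Newton method is shown to be optimal, up to a constant factor and an additive double-logarithmic term. The same construction shows that, for functions with Lipschitz continuous $p$th derivative and bounded initial residual, finding a point with gradient norm at most $\epsilon$ takes $\Theta(\epsilon^{-(p+1)/p})$ oracle calls already in dimension eleven.

**Key words.** Nonconvex optimization – Newton method – Cubic regularization – Gradient dominated functions – Lower complexity bounds – Fixed dimension

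## 1. Introduction

**Motivation.** Consider the problem of minimizing over $R^n$ a function $f$ whose Hessian is Lipschitz continuous with constant $L$, starting from a point with $f(x_0)-f^*\le\Delta$. Nesterov and Polyak [12] showed that cubic regularization of Newton method finds a point with $\|f'(x)\|\le\epsilon$ in

$$O\big(L^{1/2}\Delta\,\epsilon^{-3/2}\big)\tag{1.1}$$

iterations. They also studied the *gradient dominated* functions of degree $\alpha\in[1,2]$:

$$f(x)-f^*\le\tau\|f'(x)\|^\alpha .\tag{1.2}$$

For $\alpha=2$ this is the condition of Polyak [13]. By the analysis in [12, Section 4.2], the residual $f(x)-f^*$ of such a function drops below $\epsilon$ after

$$O\big((L\tau^3/\epsilon)^{1/2}\big)\quad(\alpha=1),\qquad O\big((L^2\tau^3\Delta)^{1/4}\big)\quad(\alpha=2)\tag{1.3}$$

iterations, apart from a short superlinear phase.

Can any method do better? Second-order schemes are used mainly when the number of variables is moderate, so it is natural to ask this for fixed $n$. For convex problems, fixing $n$ changes the picture completely, since cutting-plane methods then converge linearly. For nonconvex problems, the results known to us fall into three groups.

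- *Bounds for particular methods.* Cartis, Gould and Toint [6, 7] gave low-dimensional examples on which cubic regularization, and a wider family of Newton-type schemes, are as slow as (1.1) permits. These examples do not restrict other methods.

- *Bounds in growing dimension.* Carmon, Duchi, Hinder and Sidford [5] proved that all methods need $\Omega(\epsilon^{-(p+1)/p})$ oracle calls to find an $\epsilon$-stationary point when the $p$th derivative is Lipschitz continuous. This matches (1.1) and its high-order version [3]. For gradient dominated functions, lower bounds for first-order methods were obtained by Yue, Fang and Lin [16] and by Masiha, Kiyavash and Thiran [11]. These arguments reveal one new coordinate per call, so the dimension is at least the number of calls.

- *Faster methods in low dimension.* For $p=1$, the bound $\epsilon^{-2}$ of the gradient method can be improved to $O(\ln\frac1\epsilon)$ on the line (Chewi, Bubeck and Salim [8]). In the plane it can be improved to $O(1/\epsilon)$, which is tight for deterministic methods (Hollender and Zampetakis [10]). On the unit cube, the gradient method can be beaten in every fixed dimension (Vavasis [15]; see also Bubeck and Mikulincer [4]).

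The last group suggests that (1.1) and (1.3) might be improvable for every fixed $n$. We show that they are not. *For each $n\ge11$, every method, deterministic or randomized, needs in the worst case a constant fraction of the number of calls in (1.1) and (1.3).* We prove the corresponding statements for every order of smoothness $p\ge1$.

As in the lower bounds for local search and fixed points [1, 2, 9], and in [4, 10, 15], our hard function contains a hidden valley, outside of which the slope leads back to the entrance. The difficulty is that a deep valley of a smooth function is wide, and a wide valley can be followed by long steps. We therefore let the valley spread out repeatedly into a thin flat region with a hidden exit. The way to this exit is shown only by a narrower valley, which is built in the same manner. Two groups of coordinates are updated in turn, a device familiar from the path embeddings in [14]. The scales grow so fast that the whole recursion loses only a constant factor.

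**Contents.** In Section 2 we introduce a smooth truncation and describe its properties. In Section 3 we build the hard function and prove that it is gradient dominated. In Section 4 we bound the progress of an arbitrary method on this function. In Section 5 we derive the complexity bounds for specific problem classes. Section 6 discusses the limitations of the results.

**Notation.** We denote by $\|\cdot\|$ the Euclidean norm and the induced norm of multilinear forms, by $F'$ the gradient, and by $D^kF$ the $k$th derivative. An integer $p\ge1$ is fixed. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$, and in Section 5 also on $\alpha$.

A point of $R^{11}$ is written as $z=(t,y)$. We call $t\in R$ the *time*. The vector $y\in R^{10}$ consists of two *halves* in $R^5$. Put

$$\mathcal HF=\partial_tF+2\|\nabla_yF\|.$$

Then $\mathcal HF\le\sqrt5\,\|F'\|$. Moreover, $\mathcal H(F_1+F_2)=\mathcal HF_1+\mathcal HF_2$ whenever $\nabla_yF_1$ and $\nabla_yF_2$ are nonnegative multiples of the same vector.

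## 2. Smooth truncation

Fix a nondecreasing function $\psi\in C^\infty(R)$ such that $\psi(s)=0$ for $s\le\frac18$, $\psi(s)+\psi(1-s)=1$, and $\psi'\le2$. Define

$$\theta(s)=\int_0^s\Big[1-\psi\Big(\frac{r-1}2\Big)\Big]dr,\qquad \chi(s)=2\int_0^s(s-r)\psi(r)\,dr .$$

The function $\theta$ is concave, with $\theta(s)=s$ for $s\le1$ and $\theta(s)=2$ for $s\ge3$. The function $\chi$ is convex, vanishes for $s\le\frac18$, and satisfies $0<\chi(1)<1$ and

$$\chi(s)\le s^2,\quad \chi'(s)^2\le4\chi(s),\quad \chi'(s)\ge2s-1,\qquad \chi(s)=\chi(1)+s^2-s\ \ \text{for } s\ge1 .$$

For $A>0$ and $X\ge0$ put

$$\operatorname{cap}(A,X)=A\,\theta(X/A),\qquad \operatorname{wall}(A,X)=X-\operatorname{cap}(A,X).$$

Thus $\operatorname{cap}(A,X)$ equals $X$ for $X\le A$ and $2A$ for $X\ge3A$. It always lies between $\min\{A,X\}$ and $\min\{2A,X\}$.

With $s=X/A$, its partial derivatives in $X$ and $A$ are $\theta'(s)$ and $\eta(s)=\theta(s)-s\theta'(s)$. Since $\eta(s)=\int_0^sr|\theta''(r)|dr$ and $\theta''$ vanishes outside $[1,3]$, we have

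$$1-\theta'\le\eta\le3(1-\theta').\tag{2.1}$$

**Lemma 1.** *Let $A$ and $B$ be positive functions of $t$ only.*

1. *If $A'\ge2$, and either $\mathcal HX\ge2$ or $X\ge3A$, then $\mathcal H\operatorname{cap}(A,X)\ge2$.*
2. *Let $Q=\|y-y_0\|^2$, $B'\le\sqrt B$ and $W=\operatorname{wall}(B,Q)$. Then, with $\theta'=\theta'(Q/B)$,*

$$\mathcal HW\ge(1-\theta')\sqrt Q,\qquad W\le(1-\theta')Q.\tag{2.2}$$

*Proof.* We have $\mathcal H\operatorname{cap}(A,X)=\theta'\mathcal HX+\eta A'\ge2(\theta'+\eta)\ge2$.

Next, $\mathcal HW=4(1-\theta')\sqrt Q-\eta B'$. Since $\eta=0$ for $Q\le B$, inequality (2.1) gives $\eta B'\le3(1-\theta')\sqrt Q$. Finally, $W=(1-\theta')Q-\eta B$. □

We call a function $F\ge0$ *$C$-regular* at a point if $\|F'\|\le C\sqrt F$ and $\|D^kF\|\le C$ for $2\le k\le p+1$ there. The sum of two $C$-regular functions is $2C$-regular.

**Lemma 2.** *If $A\ge1$ and $X$ are $C$-regular at a point, then $\operatorname{cap}(A,X)$ and $\operatorname{wall}(A,X)$ are $\tilde C$-regular there, where $\tilde C$ depends only on $C$ and $p$.*

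*Proof.* The function $\operatorname{cap}$ is homogeneous of degree one. Its derivatives of order $m$ are $O(A^{1-m})$, and for $m\ge2$ they vanish unless $A\le X\le3A$.

Apply the chain rule to a derivative of order $k\in[2,p+1]$ of the composition. The terms with $m=1$ are bounded. A term with $m\ge2$ contains $m$ derivatives of $A$ or $X$, each of size $O(\sqrt A)$, so it is $O(A^{1-m/2})=O(1)$. This bounds the higher derivatives of both functions.

The gradient of $\operatorname{cap}(A,X)$ has norm at most $C(\theta'\sqrt X+\eta\sqrt A)$, which is $O(\sqrt{\min\{A,X\}})$.

By (2.1), the gradient of $\operatorname{wall}(A,X)$ has norm at most $4C(1-\theta')\sqrt X$. So it remains to check that $s(1-\theta'(s))^2=O(s-\theta(s))$. For $s\le3$ this holds because $s-\theta(s)$ is nonnegative on $R$ and has a bounded second derivative. For $s\ge3$ it follows from $s\le3(s-2)$. □

## 3. The hard function

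### 3.1. Blocks and chains

Let $w_0$ be a large absolute constant. Define

$$w_{j+1}=w_j^{1.4},\qquad a_{j+1}=w_j^{1.98},\qquad h_j=w_j^2/100,\qquad j\ge0 .$$

Thus, with $r=w_{j-1}$, we have $w_j=r^{1.4}$, $w_{j+1}=r^{1.96}$ and $a_j=r^{1.98}$. Comparing the exponents, we can choose $w_0$ so that for all $j\ge1$

$$\begin{gathered}10w_{j-1}\le w_j,\qquad 4w_{j+1}\le a_j,\qquad 6a_j<a_{j+1},\qquad 312\,a_j<h_{j-1},\\ 3a_j+h_j\le w_j^2/48,\qquad 2+2w_j^2/w_{j+1}\le\sqrt{a_j},\end{gathered}\tag{3.1}$$

and also

$$8\cdot200^5\sum_{j\ge0}w_j^{-0.02}\le\tfrac12 .\tag{3.2}$$

Let $T_1=4w_2$. For $j\ge2$ let $T_j=4w_{j+1}+n_jT_{j-1}$, where $n_j$ is the largest integer for which $T_j\le a_j$. Then $T_j\ge a_j/2$ for $j\ge2$.

A *block of level $j\ge1$* occupies a half-open time interval of length $T_j$. It carries a curve $\gamma(t)\in R^{10}$ and a function $G(t,y)\ge0$. We always write

$$q(t,y)=\|y-\gamma(t)\|^2 .$$

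A block has a starting point $y_0$. One half of $y$, denoted by $u$, is declared *active*, and the other half $v$ is *passive*; accordingly, $y_0=(u_0,v_0)$. The block also has a *target* $u_1\in R^5$, which must satisfy

$$\|u_1-u_0\|\le0.03\,w_{j+1}.\tag{3.3}$$

A *chain of level $j$* with center $\bar y$ is a sequence of consecutive blocks of level $j$ whose active halves alternate. The first block starts at $\bar y$, and every other block starts where the curve of the previous one ends. The target of a block $S$ is the corresponding half of $\bar y$ plus a vector

$$\xi_S\in R^5,\qquad\|\xi_S\|\le w_{j+1}/100 ,$$

which we call the *key* of $S$.

Let us define the blocks recursively. Shift the time interval to $[0,T_j)$ and write $w=w_j$, $\ell=w_{j+1}$.

> **Stages of a block of level $j$**
>
> 1. *Opening* (duration $\ell$): $\gamma=y_0$.
> 2. *Stretching* (duration $\ell$): $\gamma=y_0$.
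> 3. *Inner chain* (absent for $j=1$): $\gamma$ follows a chain of $n_j$ blocks of level $j-1$ with center $y_0$. These blocks are called the *children*. In the last child the active half is $v$.
> 4. *Transport* (duration $\ell$): from its current position $(\bar u,\bar v)$ the curve moves as $\big(\bar u+\psi(s/\ell)(u_1-\bar u),\ \bar v\big)$, $0\le s\le\ell$.
> 5. *Closing* (duration $\ell$): $\gamma=(u_1,\bar v)$.

Put

$$\begin{aligned}A(t)&=a_j+2t+h_j\,\psi\big((t-T_j+\ell)/\ell\big),\\ B(t)&=(1-\psi(t/\ell))A(t)+\psi(t/\ell)\,w^2,\\ \mu(t)&=1+\Big(\frac{\ell}{10w}-1\Big)\psi(t/\ell-1),\\ Q(t,y)&=\|u-u_0\|^2/\mu(t)^2+\|v-v_0\|^2 .\end{aligned}$$

During the inner chain, let $X$ be the function of the current child. At all other times let $X=q$. The function of the block is

$$G=\operatorname{cap}(A,X)+W,\qquad W=\operatorname{wall}(B,Q).\tag{3.4}$$

Geometrically, $G$ has a flat floor of height $2A(t)$ on the ellipsoid $\{Q\le B\}$, and the narrower valley $X$ is cut into this floor. The ellipsoid becomes long in the active half and stays thin in the passive half. At the closing stage the floor rises, leaving only a well around the target.

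The construction is well defined. Indeed, a block of level $j$ ends with its active half at the target and with $\|\bar v-v_0\|\le w_j/100$. Hence, in a chain of level $j$, each half of every starting or ending point is within $(w_{j+1}+w_j)/100\le w_{j+1}/50$ of the center. This gives (3.3). It also gives $\|\gamma'\|\le1$, and therefore

$$\mathcal Hq\ge2\sqrt q .\tag{3.5}$$

By (3.1),

$$A\le3a_j\ \text{ and }\ 3A<h_{j-1}\ \text{ before closing},\qquad 3A\le w^2/16\ \text{ always}.\tag{3.6}$$

We call a point of a block *visible* if $G<h_j$ there. By (3.6), the values of $G$ at the other points are erased by the truncation in the parent block. At a junction of two time intervals, the word "nearby" refers to the later side.

**Lemma 3.** *A block of level $j$ has the following properties.*

1. *At visible points, $Q\le4w^2$. In particular, $\|v-v_0\|\le2w$ and $\|y-y_0\|\le\ell/5$. If the block belongs to a chain, such points are within $\ell/4$ of its center.*
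2. *After the opening stage, $W$ vanishes near every point with $X\le3A$.*
3. *$G$ is infinitely differentiable. Near both ends of the time interval, $\gamma$ is constant and $\min\{G,h_j\}=\min\{q,h_j\}$.*

*Proof.* We have $G\ge W\ge Q-2w^2$ and $\|y-y_0\|\le\mu\sqrt Q$. This proves Item 1.

Let $t\ge\ell$, so that $B=w^2$, and let $X\le3A$. During the inner chain the point is visible for a child, by (3.6). Then Item 1 for this child gives $\sqrt Q\le\|y-y_0\|\le w/4$.

At the other stages, $\|y-\gamma\|\le w/4$. The value of $\sqrt Q$ at $\gamma$ is zero during stretching. During transport and closing it is at most $0.3w+0.01w$, by (3.3). In all cases $Q<w^2$, and Item 2 follows.

Near $t=0$ we have $B=A$ and $Q=X=q$, so $G=q$. Near $t=T_j$ we have $A\ge h_j$. There $G=q$ if $q<h_j$, by Item 2, and $G\ge h_j$ otherwise.

Applying this to the children and using (3.6), we see that $\operatorname{cap}(A,X)=\operatorname{cap}(A,q)$ on both sides of every junction of the inner chain. Hence smoothness follows by induction on $j$. □

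The constants in the next statement do not depend on the level.

**Lemma 4.** *Consider a visible point of a block.*

1. *If $G<2$, then $G=q$ nearby. If $G\ge2$, then $\mathcal HG\ge2$.*
2. *$G$ is $C$-regular at this point, where $C$ depends only on $p$.*

*Proof.* We use induction on $j$.

If $X<2$, then $W$ vanishes nearby. During opening this holds because $Q=X<B$, and later by Lemma 3. So $G=X=q$ nearby.

Let $X\ge2$. Then $G\ge2$. Lemma 1, together with (3.5), (3.6) and the inductive assumption, gives $\mathcal H\operatorname{cap}(A,X)\ge2$.

Let us check that $\mathcal HW\ge0$. During opening, $|B'|\le2+2w^2/\ell\le\sqrt{a_j}\le\sqrt B$, and (2.2) applies. Later, $B$ is constant and $\mathcal HW=(1-\theta')\mathcal HQ$. Since $\mu'\le1/(5w)$ and $\|u-u_0\|\le2w\mu$, we get

$$\mathcal HQ\ge\frac{2\|u-u_0\|}{\mu^2}\Big(2-\frac{\mu'\|u-u_0\|}{\mu}\Big)\ge0 .$$

During opening, the $y$-gradients of both terms in (3.4) are nonnegative multiples of $y-y_0$. Later, one of them vanishes by Lemma 3. Thus $\mathcal H$ is additive on these terms, and Item 1 is proved.

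For Item 2, note that $A$ and $B$ are $O(1)$-regular by (3.1). Outside the inner chain, $\gamma^{(k)}=O(\ell^{1-k})$ for $k\ge1$, so $q$ is $O(1)$-regular wherever $q\le3A$.

During opening, $Q=\|y-y_0\|^2$ is $O(1)$-regular everywhere. Later, $W$ vanishes for $Q<w^2$. On the set $w^2\le Q\le4w^2$, the relations $\mu\ge1$ and $\mu^{(k)}=O(w^{-k})$, $k\ge1$, give $\|D^kQ\|=O(w^{2-k})$. So $Q$ is $O(1)$-regular on this set.

Call a point *deep* if it belongs to the inner chain and $X\le3A$ there. Near a visible point which is not deep, $G$ equals $\operatorname{cap}(A,q)+W$ or $2A+W$. By Lemma 2, it is $C_1$-regular there, with $C_1$ independent of $j$.

At a deep point, $G\le2A\le6a_j$, and $G=\operatorname{cap}(A,X)$ nearby. This point is visible for a child, and there are two cases.

- It is not deep for the child. Then $X$ is $C_1$-regular, and Lemma 2 shows that $G$ is $C_2$-regular, with $C_2$ independent of $j$.
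- It is deep for the child. Then $X\le6a_{j-1}<A$, so $G=X$ nearby.

Thus the induction goes through with $C=\max\{C_1,C_2\}$. □

### 3.2. The objective function

Let $N\ge N_0\equiv2a_1$, and choose $j$ with $a_j\le N/2<a_{j+1}$. Take a chain of level $j$ with center $0$ which begins at time $N$ and ends at a time $\bar t\in[4N,5N]$. Extend $\gamma$ by constants to all $t\in R$.

We enclose this chain in a structure similar to a block, which we call the *root*. Its time interval is $R$, and its children are the blocks of the chain. During the chain, let $X$ be the function of the current child. Otherwise let $X=q+\chi(t-\bar t)$. Put

$$A(t)=4N+2t+t^2/N,\qquad B(t)=A(t)+\chi(t)/16,\qquad Q=\|y\|^2,$$

and define $G$ and $W$ by (3.4). Our objective function is

$$f(t,y)=G(t,y)-t+\chi(-t).\tag{3.7}$$

**Theorem 1.** *For every $N\ge N_0$ and every choice of the keys, $f\in C^\infty(R^{11})$ and the following statements hold.*

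1. *$\|D^kf\|\le C$ on $R^{11}$ for $2\le k\le p+1$.*
2. *The only stationary point of $f$ is its global minimizer. We have $f(0)=0$. The value $\Delta_N=-f^*$ does not depend on the keys, and $4N<\Delta_N<6N$. The set $\{f\le0\}$ lies in the ball $\|z\|<7N$.*
3. *$\|f'(z)\|\ge\frac13$ whenever $f(z)-f^*>3$. Moreover,*

$$f(z)-f^*\le CN\|f'(z)\|^2\quad\text{for all }z,\tag{3.8}$$

$$f(z)-f^*\le CN\|f'(z)\|\quad\text{for }\|z\|\le7N.\tag{3.9}$$

*Proof.* Let us first locate the points with $t\ge N$ and $X\le3A$. For $t>6N$ we have $X\ge(t/7)^2>5t^2/N\ge3A$. Hence these points satisfy

$$t\le6N,\qquad X\le3A\le156N<h_j,\qquad\|y\|\le w_{j+1}\le N/8<\sqrt B.\tag{3.10}$$

Here we used (3.1) and Item 1 of Lemma 3. In particular, $W$ vanishes near such points.

Smoothness at the junctions follows from (3.10) and Item 3 of Lemma 3. The functions $A$, $B$, $Q$ are $O(1)$-regular everywhere, and so is $X$ outside the chain. During the chain $A>6a_j$, so the argument on deep points from Lemma 4 applies without change. This proves Item 1.

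Denote $g=\|f'(z)\|$. Since $f\le2A+W$ for $t\ge0$, we can estimate $f$ and $g$ in the following three regions.

(a) *$t\le0$.* Here $B=A$ and $f=\|y\|^2+|t|+\chi(|t|)$. Thus

$$g\ge\max\{1,2\|z\|\},\qquad f\le\|z\|+\|z\|^2 .$$

(b) *$t\ge0$ and $X<2$.* By Lemma 4, $f=q+\chi(t-\bar t)-t$ nearby.

If $t\le\bar t$, then $f<2$, and the derivative of $f$ along $(1,\gamma')$ equals $-1$. So $g\ge1/\sqrt2$.

If $t>\bar t$, then $s=t-\bar t\in(0,2)$ and $\gamma$ is constant. The convex function $\chi(s)-s$ has a nondegenerate minimum at $s=1$. Put $z^*=(\bar t+1,\gamma(\bar t))$. Then $z^*$ is stationary, and in this part of the region

$$0\le f(z)-f(z^*)\le\min\{3,Cg^2\},$$

with $g>0$ for $z\ne z^*$.

(c) *$t\ge0$ and $X\ge2$.* We claim that $\mathcal HX\ge2$ or $X\ge3A$. For $t<\bar t$ this follows from (3.5), (3.10) and Lemma 4. For $t\ge\bar t$ we have $\mathcal HX=4\sqrt q+\chi'(t-\bar t)$. If $q<\frac14$, then $\chi(t-\bar t)>\frac74$, whence $t-\bar t\ge\frac32$ and $\chi'(t-\bar t)\ge2$. The claim follows.

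By Lemma 1, $\mathcal H\operatorname{cap}(A,X)\ge2$. For $t>6N$ this quantity equals $2A'=4(1+t/N)$.

Further, $A'\le\frac12\sqrt A$ and $\chi'/16\le\frac12\sqrt{\chi/16}$. So $B'\le\sqrt B$, and (2.2) holds. For $t\le N$, the $y$-gradients of $\operatorname{cap}(A,X)$ and $W$ are nonnegative multiples of $y$. For $t\ge N$, one of them vanishes. Therefore

$$\sqrt5\,g\ \ge\ \mathcal Hf\ \ge\ \max\Big\{1,\frac{1+t/N}{7}\Big\}+\mathcal HW .\tag{3.11}$$

It follows that $g\ge\frac13$ and $A=O(N(1+t/N)^2)=O(Ng^2)$.

By (2.2), $W\le\|y\|\,\mathcal HW=O(\|y\|g)$. If $Q\ge3B$, then $\|y\|\le\mathcal HW=O(g)$. Otherwise $\|y\|=O(N+t)=O(Ng)$. Hence $f\le CNg^2$ in this region. For $\|z\|\le7N$ we have $A=O(N)$ and $W=O(Ng)$, so $f\le CNg$.

Thus $z^*$ is the only stationary point. If $f(z)\le0$, then $t\ge0$ and $G\le t<2A$, so $X\le3A$. This gives $t\le6N$ and $\|y\|\le N$: for $t\ge N$ use (3.10), and for $t\le N$ use $\|y\|^2\le21N$.

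So the set $\{f\le0\}$ lies in the ball $\|z\|<7N$. Consequently, $z^*$ is the global minimizer, and $\Delta_N=\bar t+1-\chi(1)$. This proves Item 2. Item 3 follows from the estimates in (a)–(c) and the bound $\Delta_N<6N$. □

## 4. General lower bound

By a *method* we mean a measurable, possibly randomized rule which generates test points $z_1,z_2,\dots$. Each point may depend on the values and on the derivatives of all orders of the objective at the previous points. The output of a method is counted as one of its test points.

**Theorem 2.** *Let the keys in (3.7) be independent and uniformly distributed in their balls. Then, for every method and every $k\ge1$,*

$$\operatorname{Prob}\Big\{\min_{1\le i\le k}f(z_i)-f^*\le\tfrac12\Delta_N\Big\}\le\frac{8T_1\,k}{N}.\tag{4.1}$$

Recall that $T_1$ is an absolute constant. For the proof we need one more geometric fact.

Let $P$ be the root or a block with children, and let $t$ be a time in $P$ after the end of its first child. The *guard* of $t$ in $P$ is defined as

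- the preceding child, if $t$ belongs to a child of $P$;
- the last child, if $t$ belongs to the transport stage of $P$, or if $P$ is the root and $t\ge\bar t$;
- the block $P$ itself, if $t$ belongs to its closing stage.

**Lemma 5.** *Let the guard $S$ of $t$ in $P$ have level $i$, and let $y^S$ be the half of $y$ which is active in $S$. If the inequality*

$$\|y^S-\text{target of }S\|\le2w_i\tag{4.2}$$

*fails, then the function of $P$ equals $2A+W$ near $(t,y)$.*

*Proof.* It suffices to show that $X\le3A$ implies (4.2).

In the first case, the point is visible for the current child, by (3.6) or (3.10). The passive half of this child starts at the target of $S$, so Item 1 of Lemma 3 gives (4.2).

In the other two cases, the half of $\gamma(t)$ which is active in $S$ equals the target of $S$. By (3.6) and (3.10), $q<h_i$ in the second case, and $q\le w_i^2/16$ in the third. □

*Proof of Theorem 2.* Denote by $t_S$ the time at which the transport stage of a block $S$ begins, and order the blocks of all levels by $t_S$. In this order a block comes after all of its descendants. The key $\xi_S$ has no influence on $\gamma$ or $f$ up to time $t_S$.

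We answer the queries by disclosing the keys in this order. Let $S_*$ be the first block whose key is still hidden, and let $t_*=t_{S_*}$. If no key is hidden, put $t_*=\infty$. The disclosed keys determine $f$ on the set $\{t<t_*\}$. Put $M_i=8a_{i+1}$.

> **Treatment of a test point $(t,y)$**
>
> 1. If $t<t_*$, disclose nothing.
> 2. Otherwise, let $P$ be the smallest block, or the root, which contains both $S_*$ and the time $t$. If $P=S_*$, disclose its key.
> 3. If $P\ne S_*$, let $S$ be the guard of $t$ in $P$, and let $i$ be its level. Announce whether (4.2) holds; we call this a *trial* of $\xi_S$. If it holds, or if this is trial number $\lceil M_i\rceil$ of this key, disclose the keys of all blocks contained in $P$, including $P$ itself unless it is the root.

In Step 3, $S_*$ is contained in a child of $P$, and this child has ended by time $t$. Hence the guard is defined, and its key is hidden. The parent of the guard starts before $t_*$, so its starting point is known. Thus a trial asks whether $\xi_S$ lies in a known ball of radius $2w_i$.

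*The disclosed information determines the answer of the oracle.* This is clear if $t<t_*$ after the treatment. Then also $f(t,y)\ge-t\ge-t_*$.

The only other possibility is a failed trial without disclosure. By Lemma 5, the function of $P$ then equals $2A+W$ nearby. The function $f$ is obtained from it by applying (3.4) for the ancestors of $P$, followed by (3.7). These formulas involve only starting points which are already known. So all derivatives of $f$ at $(t,y)$ are determined.

In this case, $A(t)\ge t-t_*$ for $P$ and for each of its ancestors. Since $\operatorname{cap}(A,X)\ge\min\{A,X\}$, we again get $f(t,y)\ge-t_*$. As $t_*$ never decreases, after $k$ queries we have

$$\min_{1\le i\le k}f(z_i)\ge-t_* .\tag{4.3}$$

*The expected number of disclosed keys is at most $2k$.* The transport stages are disjoint and have length at least one. In Step 3, $P$ is either a block of level at most $i+1$, or the root, whose chain has length at most $4N<8a_{i+1}$. So this step discloses at most $M_i$ keys.

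A ball of radius $2w_i$ covers at most the fraction

$$\pi_i=(200\,w_i/w_{i+1})^5=200^5\,w_i^{-2}$$

of the ball of keys of level $i$. By (3.2), $M_i\pi_i\le\frac12$.

Condition on the random choices of the method and on everything announced so far. Each past trial restricts a single key. Hence the hidden keys remain independent. A hidden key of level $i$ is uniform on its ball with fewer than $M_i$ trial balls removed. Its next trial therefore succeeds with probability at most

$$\frac{\pi_i}{1-M_i\pi_i}\le\frac1{M_i}.$$

Thus Step 2 and the successful trials together disclose, in expectation, at most one key per query. Each remaining disclosure, of at most $M_i$ keys, can be charged to the $\lceil M_i\rceil$ trials of the key which caused it. These disclosures contribute at most $k$ keys in total.

*Conclusion.* By (3.2), the blocks of level one fill at least the fraction

$$1-\sum_{i\ge2}\frac{4w_{i+1}}{T_i}\ \ge\ 1-8\sum_{i\ge1}w_i^{-0.02}\ \ge\ \frac12$$

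of the time interval of any block. The children of the root which end by time $2N$ have total duration at least $N/2$. So at least $N/(4T_1)$ blocks end by this time.

By Markov's inequality, $t_*>2N$ with probability at most $8T_1k/N$. If $t_*\le2N$, then (4.3) gives $f(z_i)-f^*\ge\Delta_N-2N>\frac12\Delta_N$ for all $i\le k$. □

## 5. Complexity of specific problem classes

In this section $n\ge11$, $x_0=0$, and $D^pf$ is Lipschitz continuous on $R^n$ with constant $L$. The *complexity* of a problem class is the least $k$ for which some method, on every function of the class, reaches the required accuracy within $k$ test points with probability at least $\frac12$. The method may know all parameters of the class.

The upper bounds come from the regularized scheme of [12, 3]:

$$x_{k+1}\in\operatorname{Arg}\min_x\Big[\sum_{i=1}^p\frac1{i!}D^if(x_k)[x-x_k]^i+\frac{2L}{(p+1)!}\|x-x_k\|^{p+1}\Big].\tag{5.1}$$

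For $p=1$ this is the gradient method, and for $p=2$ it is cubic regularization. Let $r=\|x_{k+1}-x_k\|$. By Taylor's formula, the step decreases $f$ by at least $Lr^{p+1}/(p+1)!$, and $\|f'(x_{k+1})\|\le3Lr^p/p!$. Hence

$$f(x_k)-f(x_{k+1})\ge cL^{-1/p}\|f'(x_{k+1})\|^{(p+1)/p}.\tag{5.2}$$

For the lower bounds we rescale the function (3.7). Given $\delta>0$ and $N\ge N_0$, put

$$\hat f(x)=\lambda f(x/\rho),\qquad\lambda=\delta/\Delta_N,\qquad\rho=(C\lambda/L)^{1/(p+1)},\tag{5.3}$$

with $C$ from Item 1 of Theorem 1. Then $D^p\hat f$ is $L$-Lipschitz and $\hat f(0)-\hat f^*=\delta$. The gradients are multiplied by

$$\sigma=\lambda/\rho\ \ge\ c\,L^{1/(p+1)}(\delta/N)^{p/(p+1)}.\tag{5.4}$$

Averaging in (4.1) shows that, for every method, there are fixed keys for which halving the residual of $\hat f$ with probability $\frac12$ takes at least $N/(16T_1)$ test points.

For $n>11$, before rescaling we add to $f$ the squared norm of the remaining variables. This known term gives no information on the keys. Inequality (3.8) remains valid, and (3.9) holds on the product of two balls of radius $7N$. So it suffices to treat $n=11$.

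### 5.1. Gradient dominated functions

Let $\alpha\in[1,2]$. Following [12], consider the functions which attain their minimum, have $f(0)-f^*\le\Delta$, and satisfy (1.2) on a closed convex set containing $\{f\le f(0)\}$ in its interior. The goal is to find $x$ with $f(x)-f^*\le\epsilon$. Denote

$$\beta=\frac{p+1}{p\,\alpha},\qquad K(\delta)=L^{1/p}\tau^\beta\delta^{1-\beta},\qquad\bar K=\max\{K(\epsilon),K(\Delta)\}.$$

**Theorem 3.** *Let $n\ge11$, $0<\epsilon\le\Delta/4$ and $\bar K\ge1$.*

1. *The complexity of this class is at least $c\bar K$. For $\alpha=2$, this remains true if (1.2) is required on the whole of $R^n$.*
2. *Method (5.1) needs at most $C\big(\bar K+\ln\ln\frac\Delta\epsilon\big)$ steps if $\beta\ne1$, and at most $C\bar K\ln\frac\Delta\epsilon$ steps if $\beta=1$.*

*Proof.* Since $\min\{g,g^2\}\le g^\alpha$ for $g\ge0$, inequalities (3.8) and (3.9) give

$$\hat f(x)-\hat f^*\le C\delta\,\sigma^{-\alpha}\|\hat f'(x)\|^\alpha,\qquad\|x\|\le7N\rho .$$

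For $\alpha=2$ this holds everywhere. By (5.4), the coefficient is at most $\tau$ if $N=c_1K(\delta)$ with a small constant $c_1>0$.

For $2\epsilon\le\delta\le\Delta$, the function $\hat f$ then belongs to our class, and an $\epsilon$-solution halves its residual. So the complexity is at least $cK(\delta)$. If $N<N_0$, this bound is trivial for small $c$. Taking $\delta=2\epsilon$ and $\delta=\Delta$, we obtain Item 1.

Item 2 follows the argument of [12]. Let $\delta_k=f(x_k)-f^*$. By (5.2) and (1.2),

$$\delta_k-\delta_{k+1}\ge c\,\delta_{k+1}/K(\delta_{k+1}).\tag{5.5}$$

Hence a residual at most $\delta$ becomes at most $\delta/2$ within $1+CK(\delta)$ steps. This settles the case $\beta=1$.

For $\beta\ne1$, define $\omega$ by $K(\omega)=c$, with $c$ from (5.5), and let $d_k=\delta_k/\omega$. Then $d_k-d_{k+1}\ge d_{k+1}^\beta$. In particular, $d_{k+1}\le d_k^{1/\beta}$.

If $\beta>1$, then $\bar K\ge1$ gives $\epsilon=O(\omega)$. So we reach $d_k\le2$ in $O(1+\ln\ln\frac\Delta\epsilon)$ steps. The costs of the subsequent halvings are bounded by a geometric progression with sum $O(K(\epsilon))$.

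If $\beta<1$, the halvings down to $d_k\le\frac12$ cost $O(K(\Delta))$ steps in total. Since $\omega=O(\Delta)$, the remaining superlinear phase takes $O(1+\ln\ln\frac\Delta\epsilon)$ steps. □

For $p=2$ we have $\bar K=(L\tau^3/\epsilon)^{1/2}$ when $\alpha=1$, and $\bar K=(L^2\tau^3\Delta)^{1/4}$ when $\alpha=2$. These are exactly the bounds (1.3).

It was observed after Theorem 7 of [12] that the estimate for $\alpha=2$ depends polynomially on the initial residual. By Theorem 3, no method can avoid this dependence or reduce its exponent.

### 5.2. General nonconvex functions

Now we assume only that $f(0)-\inf f\le\Delta$. The goal is to find $x$ with $\|f'(x)\|\le\epsilon$.

**Theorem 4.** *Let $n\ge11$ and $E=L^{1/p}\Delta\,\epsilon^{-(p+1)/p}\ge1$. The complexity of this class lies between $cE$ and $CE$. The lower bound holds even for infinitely differentiable functions whose only stationary point is the global minimizer.*

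*Proof.* The upper bound follows by summing (5.2).

For the lower bound, take $\delta=\Delta$ and $N=c_1E$ in (5.3). If $c_1$ is small, then $\sigma>3\epsilon$ by (5.4). We may assume that $N\ge N_0$. By Item 3 of Theorem 1, every point with $\|\hat f'(x)\|\le\epsilon$ has residual at most $3\lambda<\Delta/2$. It remains to apply Theorem 2. □

## 6. Discussion

Convex and strongly convex functions are the basic examples of gradient domination in [12]. In fixed dimension, cutting-plane methods minimize them with a number of calls logarithmic in the parameters. Theorem 3 shows that this advantage does not extend to gradient dominated functions, even when the stationary point is unique.

Theorem 4 gives the lower bound of [5] in a dimension independent of $\epsilon$. It does not contradict the faster methods of [4, 15], which use a fixed bound on the size of the domain. In our examples, the distance from the starting point to the minimizer grows as $\epsilon\to0$.

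The number eleven arises as follows. Suppose that each half of $y$ has dimension $m$ and that $w_{j+1}=w_j^\nu$. The duration $T_{j+1}$ of a block is subject to three requirements:

- it must be much larger than $w_{j+2}$, so that the auxiliary stages take a negligible share of the time;
- it must be smaller than $w_j^2$, so that the inner valley is deep enough with a bounded Hessian;
- it must be smaller than $(w_{j+1}/w_j)^m$, so that guessing a key does not pay.

These lead to $\nu^2<\min\{2,\ m(\nu-1)\}$. The least admissible $m$ is five, and we took $\nu=1.4$.

We do not claim that eleven is the least possible dimension. For $p=1$, the lower bound of Theorem 4 is false when $n\le2$ by [8, 10], and our argument says nothing about $3\le n\le10$.

Two other limitations should be mentioned. For the single degree $\alpha=(p+1)/p$, the bounds of Theorem 3 differ by the factor $\ln\frac\Delta\epsilon$. This includes the case $p=1$, $\alpha=2$, in which the logarithm is known to be necessary in growing dimension [16]. Also, the constant $w_0$ required by (3.2) is extremely large. Our theorems therefore determine the orders of complexity, but they do not exclude useful gains from low dimension at practical accuracies.

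## References

1. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. **35**, 804–824 (2006)
2. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Ann. Probab. **11**, 403–413 (1983)
3. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory (2020)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
6. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
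7. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. In: Proceedings of the International Congress of Mathematicians (2018)
8. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory (2023)
9. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)
10. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Conference on Learning Theory (2023)
11. Masiha, S., Kiyavash, N., Thiran, P.: Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278 (2026)
12. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
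13. Polyak, B.T.: Gradient methods for minimization of functionals. USSR Comput. Math. Math. Phys. **3** (1963)
14. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: IEEE Symposium on Foundations of Computer Science (2016)
15. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**, 60–80 (1993)
16. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. In: Conference on Learning Theory (2023)
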